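\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\ib}{\boldsymbol{\beta}}
\newcommand{\iap}{\boldsymbol{\alpha}}
\newcommand{\dc}{d_{\mathrm c}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\cI}{\mathcal I}
\newcommand{\BB}{\mathbb B}
\newcommand{\eps}{\varepsilon_n}
\newcommand{\gop}{\stackrel{P}{\longrightarrow}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{Joint Inference on Strain-Specific Vaccine Efficacy with Missing Strain Types When the Number of Strains Grows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
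Sieve analyses compare the efficacy of a vaccine across the genetic strains of a pathogen, and the infecting strain is often missing. Heng, Sun and Gilbert showed that the augmented inverse probability weighted (AIPW) estimators in a stratified cause-specific Cox model are jointly asymptotically normal when the number of strains is fixed and two working models are correct. We let the number $J$ of strains grow with the sample size $n$, with expected case counts $m_1,\ldots,m_J$ that may be very unequal. The normal approximation is shown to hold uniformly over all convex sets if $\sum_j1/m_j\to0$; for counts of order $n/J$ this means $J=o(n^{1/2})$. We assume bounded covariates, nondegenerate information, and strain types missing at random, with a correct parametric model for a sequencing probability that is bounded away from zero. The working model for the strain type may be wrong, provided that its fit converges at a stated rate to a limit of the order of the strain frequencies. The condition on the counts cannot be weakened by changing the estimator. Whenever it fails, no estimator has this normal approximation uniformly over a family of two-arm trials with constant hazards and counts of the same orders, even if no strain type is missing. When it holds, the plug-in covariance gives simultaneous confidence intervals and sieve effect tests with asymptotically exact levels.
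\end{abstract}

\section{Introduction}

The efficacy of a vaccine may depend on the genotype of the infecting pathogen. Sieve analysis studies this dependence in a randomized trial by treating the genotypes as competing risks (Gilbert, Self and Ashby, 1998). Two features of sequence data complicate the analysis. Sequencing fails for some cases, especially those with low viral load. The sequences that are obtained can be divided into many types, of which a few are common and most are rare. The analyst has to decide how finely to divide them, and needs to know when joint inference on all the resulting vaccine efficacy (VE) parameters is justified.

Regression methods for competing risks with missing causes were developed by Goetghebeur and Ryan (1995), Lu and Tsiatis (2001) and Bakoyannis, Zhang and Yiannoutsos (2020). Gao and Tsiatis (2005) and Hyun, Lee and Sun (2012) used the augmented inverse probability weighting (AIPW) of Robins, Rotnitzky and Zhao (1994), and Hait (2026) treated a cross-fitted version with flexible working models. The work closest to ours is Heng, Sun and Gilbert (2022). Their Theorem 4.4 gives the joint normal limit of the AIPW estimators for $J$ strains when the models for missingness and for strain type are both correct, and their tests rest on that limit. All of these papers keep the number of causes fixed. In their example, Heng et al.\ pool Hamming distances into four classes because some distances are infrequent.

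General results on growing dimension $d$ do not settle how many strains are allowed. Portnoy (1988) found the condition $d^2/n\to0$ for normal approximation of maximum likelihood estimators in exponential families. For sums of independent vectors, the bounds over convex sets of Bentkus (2003) and Fang and Koike (2024) contain a factor $d^{1/4}$. Zhilova (2026a) and Ling (2026) have recently obtained bounds without it, and we claim nothing new for such sums. The AIPW estimator, however, is not a sum. Its nonlinear remainder cannot be discarded merely because it is small in Euclidean norm, since the Gaussian surface area of a convex set can be of order $d^{1/4}$ (Ball, 1993; Nazarov, 2003). The bounds for nonlinear statistics of Shao and Zhang (2022) and Cai, Yang and Zhang (2026) retain a power of the dimension. In our problem, moreover, the coordinates converge at different rates, each strain has its own unspecified baseline hazards, and the working model for strain type itself has growing dimension.

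We show that the answer depends on one number, the sum $\eps=\sum_j1/m_j$ of the reciprocal expected case counts. If $\eps\to0$, the AIPW estimator is normal uniformly over all convex sets. When both working models are correct, its covariance is the one found by Heng et al. If $\eps\not\to0$, no estimator has this normal approximation uniformly over a simple family of trials with counts of the same orders. In particular, bias correction cannot extend the range.

The positive result requires bounded covariates, nondegenerate information, and a correct parametric model for a sequencing probability bounded away from zero. The model for strain type need not be correct, but its fit must converge suitably; we verify this for multinomial logistic regression with a growing number of classes. We do not treat a wrong missingness model, and the article contains no numerical study.

Section \ref{model} gives the model and Section \ref{estimation} the estimator. Section \ref{asymptotic} states the normal approximation and its converse. Section \ref{inference} treats simultaneous confidence intervals and tests. The regularity conditions and all proofs are in the Appendix.

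\section{Stratified cause-specific hazards models with many strains and missing causes}
\label{model}

We keep the notation of Heng et al.\ (2022) where possible. A participant has failure time $T$, strain type $V\in\{1,\ldots,J\}$ and a $p$-dimensional covariate process $Z(\cdot)$ whose first component indicates vaccination. We observe the follow-up time $X\le\tau$ and the failure indicator $\delta$. There are $K$ strata of sizes $n_k$, with $n=\sum_kn_k$. Participants are independent, and identically distributed within strata. For participant $i$ of stratum $k$, let $Y_{ki}(t)=I(X_{ki}\ge t)$. The process counting that participant's observed failure of type $j$ has intensity
\begin{equation}\label{cox}
Y_{ki}(t)\lambda_{0kj}(t)\exp\{\ib_j^TZ_{ki}(t)\},
\end{equation}
where $\lambda_{0kj}$ is unspecified. The first component of $\ib_j$ is $\alpha_j$, and $VE_j=1-\exp(\alpha_j)$. We write $\ib$ and $\iap$ for the stacked vectors.

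For a case we also observe an auxiliary mark $A$, such as viral load, and the indicator $R$ that $V$ is known. Let $W=(T,Z(T),A)$, and call $(X,\delta,Z(\cdot),\delta A,\delta V)$ the complete data. Missingness at random means that
\begin{equation}\label{mar}
P(R=1\mid\text{complete data})=r_k(W)\quad\text{on }\{\delta=1\}.
\end{equation}

The quantities $p$, $K$ and $\tau$ are fixed, while $J\ge2$ and the law of the data may depend on $n$. Define
\[
m_j=\sum_{k=1}^Kn_kP_k(\delta=1,V=j),\qquad f_j=\frac{m_j}{n},\qquad \eps=\sum_{j=1}^J\frac1{m_j}.
\]
Then $\sum_jf_j\le1$, and the Cauchy--Schwarz inequality gives $J^2\le n\eps$. If $m_j\asymp n/J$, then $\eps\to0$ is equivalent to $J=o(n^{1/2})$. If $m_j\asymp nj^{-a}$ with $a>1$, it is equivalent to $J=o(n^{1/(1+a)})$.

For $a=0,1,2$, let $S_k^{(a)}(t,b)=n_k^{-1}\sum_iY_{ki}(t)e^{b^TZ_{ki}(t)}Z_{ki}(t)^{\otimes a}$ and $s_k^{(a)}=ES_k^{(a)}$. Put
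\[
\bar Z_k=S_k^{(1)}/S_k^{(0)},\qquad \bar z_k=s_k^{(1)}/s_k^{(0)},\qquad I_k=s_k^{(2)}/s_k^{(0)}-\bar z_k^{\otimes2}.
\]
We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\op$ for the Euclidean, Frobenius and operator norms. The total variation distance is $\dtv$, and the convex distance is
\[
\dc(F,G)=\sup\{|P(F\in\mathcal C)-P(G\in\mathcal C)|:\ \mathcal C\text{ convex and Borel}\}.
\]

\section{Estimation procedures}
\label{estimation}

Let $r_k(w,\psi)$ be a parametric model for $r_k(w)$, with estimate $\hat\psi_k$. Let $\hat\rho_{kj}(w)$ be a working estimate of $\rho_{kj}(w)=P_k(V=j\mid\delta=1,W=w)$. Both may be fitted on the full sample. The usual choices are logistic regression for $r_k$ and, in each stratum, complete-case maximum likelihood in the multinomial logistic model
\begin{equation}\label{mlogit}
\rho_{kj}(w,\varphi)=\frac{\exp\{\varphi_j^Tx(w)\}}{\sum_{l=1}^J\exp\{\varphi_l^Tx(w)\}},
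\end{equation}
where the predictor $x(w)$ has fixed dimension and first component one.

Define the weights
\begin{equation}\label{weights}
\hat w_{kij}=\delta_{ki}\Big[\hat\rho_{kj}(W_{ki})+\frac{R_{ki}}{r_k(W_{ki},\hat\psi_k)}\{I(V_{ki}=j)-\hat\rho_{kj}(W_{ki})\}\Big].
\end{equation}
The AIPW estimating function of Heng et al.\ can then be written as
\[
U_j(b)=\sum_{k=1}^K\sum_{i=1}^{n_k}\hat w_{kij}\{Z_{ki}(X_{ki})-\bar Z_k(X_{ki},b)\}.
\]
The estimator $\hat\ib_j$ is the root of $U_j$ in the ball $\BB$ of condition (A.1). It is set to zero if there is no unique root there. The cumulative baseline hazard is estimated by
\[
\hat\Lambda_{0kj}(t)=\sum_{i=1}^{n_k}\frac{\hat w_{kij}I(X_{ki}\le t)}{n_kS_k^{(0)}(X_{ki},\hat\ib_j)}.
\]

\section{Asymptotic properties with a growing number of strains}
\label{asymptotic}

The results use Condition A of the Appendix. Under that condition $\hat\psi_k$ has an influence function $\iota_{ki}$, and $\hat\rho_{kj}$ approaches a nonrandom function $\rho^*_{kj}\le Cf_j$, which need not equal $\rho_{kj}$.

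\subsection{Asymptotic results for the augmented inverse probability weighted estimator}

Let $w_{kij}$ be (\ref{weights}) with the true $\psi_k$ and with $\rho^*_{kj}$ in place of the estimates, and let $\dot r_k$ be the gradient of $r_k$ in $\psi$. Define
\begin{align*}
\cI_j&=m_j^{-1}\sum_{k=1}^Kn_k\int_0^\tau I_k(t,\ib_j)s_k^{(0)}(t,\ib_j)\lambda_{0kj}(t)\,dt,\\
D_{kj}&=-E_k\Big[\frac{\delta R\{I(V=j)-\rho^*_{kj}(W)\}}{r_k(W)^2}\{Z(X)-\bar z_k(X,\ib_j)\}\dot r_k(W,\psi_k)^T\Big],\\
\xi_{kij}&=w_{kij}\{Z_{ki}(X_{ki})-\bar z_k(X_{ki},\ib_j)\}+D_{kj}\iota_{ki}\\
&\quad-\int_0^\tau\{Z_{ki}(t)-\bar z_k(t,\ib_j)\}Y_{ki}(t)e^{\ib_j^TZ_{ki}(t)}\lambda_{0kj}(t)\,dt.
\end{align*}
Let $\Omega_n$ be the $pJ\times pJ$ matrix with $(j,j')$ block
\begin{equation}\label{omega}
(m_j\cI_j)^{-1}\Big\{\sum_{k,i}E(\xi_{kij}\xi_{kij'}^T)\Big\}(m_{j'}\cI_{j'})^{-1}.
\end{equation}

\begin{theorem}\label{main}
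Assume Condition A and $\eps\to0$. With probability tending to one, every $U_j$ has exactly one root in $\BB$. Moreover, $\max_j|\hat\ib_j-\ib_j|\gop0$ and
\[
\dc\big\{\hat\ib-\ib,\ N(0,\Omega_n)\big\}\to0 .
\]
\end{theorem}

If $\rho^*_{kj}=\rho_{kj}$, then $D_{kj}=0$ and $\xi_{kij}$ is the influence term in Theorem 4.4 of Heng et al. For bounded covariates, that theorem corresponds to the case of a fixed law and two correct models. The next result shows that the requirement on $\hat\rho_{kj}$ allows the multinomial logistic fit over the whole range $\eps\to0$.

\begin{proposition}\label{logit}
Assume (A.1) and $\eps\to0$. In each stratum, suppose that $|x(w)|\le C$ and $E_k\{\delta R\,x(W)^{\otimes2}\}\succeq cI$. Suppose also that the expected complete-case log-likelihood of (\ref{mlogit}) has a maximizer $\varphi^*$ with $|\varphi_j^*-(\log f_j,0,\ldots,0)^T|\le C$ for all $j$. Then the maximum likelihood fit exists with probability tending to one and satisfies (A.4) with $\rho^*_{kj}=\rho_{kj}(\cdot,\varphi^*)$, whether or not (\ref{mlogit}) is correct.
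\end{proposition}

To estimate $\Omega_n$, form $\hat\xi_{kij}$ by substituting $\hat w_{kij}$, $\hat\ib_j$, $\bar Z_k$, $d\hat\Lambda_{0kj}$, an estimate $\hat\iota_{ki}$, and the plug-in sample average $\hat D_{kj}$ into $\xi_{kij}$. Let $\hat\Omega_n$ be (\ref{omega}) with $-U_j'(\hat\ib_j)$ in place of $m_j\cI_j$ and $\hat\xi_{kij}\hat\xi_{kij'}^T$ in place of the expectation.

\begin{theorem}\label{variance}
Assume Condition A, $\eps\to0$ and $\max_{k,i}|\hat\iota_{ki}-\iota_{ki}|=O_p(n^{-1/2})$. Then
\[
\|\Omega_n^{-1/2}\hat\Omega_n\Omega_n^{-1/2}-I\|\gop0,
\qquad
\dtv\{N(0,\hat\Omega_n),N(0,\Omega_n)\}\gop0.
\]
\end{theorem}

\subsection{Necessity of the condition on the case counts}

Take any positive numbers $\mu_1,\ldots,\mu_J$, depending on $n$, with $\sum_j\mu_j\le n$. Let $\mathcal P_n$ be the following family of trials. There is one stratum, $\tau=1$, and the only covariate is the vaccine indicator, with $P(Z=1)=2/3$. Nobody is censored before $\tau$ and no strain type is missing. The hazard of strain $j$ in arm $z$ is a constant
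\[
\lambda_{zj}\in[\mu_j/(2n),\ 2\mu_j/n].
\]
These trials satisfy Condition A with common constants, taking $r\equiv1$ as known and $\hat\rho=0$. They have $e^{-2}\mu_j/2\le m_j\le2\mu_j$.

\begin{theorem}\label{lower}
If $\limsup_n\sum_j1/\mu_j>0$, then every sequence of estimators $\tilde\iap$, randomized or not, satisfies
\[
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n}\dc\big\{\tilde\iap-\iap(P),\ N(0,\Omega_n(P))\big\}>0 .
\]
\end{theorem}

Theorem \ref{main} applies to every sequence of laws, so its conclusion is uniform over $\mathcal P_n$. Hence an estimator with the normal approximation $N(0,\Omega_n)$, uniformly over convex sets and over $\mathcal P_n$, exists if and only if $\sum_j1/\mu_j\to0$. This holds for every pattern of strain frequencies. The converse concerns the joint law with covariance $\Omega_n$; it does not exclude that a particular test remains valid for more strains.

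\section{Statistical inferences for vaccine efficacy against many strains}
\label{inference}

Let $c_1^T\iap,\ldots,c_M^T\iap$ be either the $J$ coordinates $\alpha_j$ or the $J-1$ differences $\alpha_j-\alpha_{j-1}$. Let $\hat\Omega_\alpha$ be the submatrix of $\hat\Omega_n$ that corresponds to $\iap$, and put
\[
\hat\sigma_l^2=c_l^T\hat\Omega_\alpha c_l,\qquad \hat t_l=c_l^T(\hat\iap-\iap)/\hat\sigma_l .
\]
Given the data, draw $\iap^*\sim N(0,\hat\Omega_\alpha)$ and set $t_l^*=c_l^T\iap^*/\hat\sigma_l$. Let $\Psi(t)$ be one of $\max_lt_l$, $\min_lt_l$, $\max_l|t_l|$ and $\sum_lt_l^2$. Denote the conditional $\gamma$-quantile of $\Psi(t^*)$ by $\hat q_\gamma$.

\begin{theorem}\label{tests}
Under the assumptions of Theorem \ref{variance}, $P\{\Psi(\hat t)\le\hat q_\gamma\}\to\gamma$ for every $\gamma\in(0,1)$.
\end{theorem}

\subsection{Simultaneous confidence intervals}

Take the coordinates and $\Psi(t)=\max_l|t_l|$. By Theorem \ref{tests}, the intervals
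\[
\big[1-\exp(\hat\alpha_j+\hat q_\gamma\hat\sigma_j),\ 1-\exp(\hat\alpha_j-\hat q_\gamma\hat\sigma_j)\big],\qquad j=1,\ldots,J,
\]
cover all the $VE_j$ with probability tending to $\gamma$. Taking the differences gives simultaneous intervals for the ratios $(1-VE_j)/(1-VE_{j-1})$.

\subsection{Testing vaccine efficacy and sieve effects}

To test whether efficacy exceeds, or differs from, a level $VE_0$, Heng et al.\ use the minimum and the sum of squares of $\{\hat\alpha_j-\log(1-VE_0)\}/\hat\sigma_j$. To test for a sieve effect, they use the minimum and the sum of squares of the studentized adjacent differences. The first two statistics have the form $\Psi(\hat t)$ when every $VE_j$ equals $VE_0$. The other two have this form when $VE_1=\cdots=VE_J$. Under these hypotheses and the assumptions of Theorem \ref{variance}, all four tests therefore have asymptotically exact level when calibrated by $\hat q_\gamma$.

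\section*{Appendix}

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $J$, $j$ or $k$. Their values may change from line to line.

\medskip
\noindent{\bf Condition A.} Models (\ref{cox}) and (\ref{mar}) hold, together with the following.
\begin{itemize}
\item[(A.1)] $n_k\ge cn$ and $P_k(X\ge\tau)\ge c$. The paths of $Z$ are left continuous, with supremum norm and total variation at most $C$. Every $\ib_j$ lies in a fixed closed ball $\BB$, at distance at least $c$ from its boundary.

\item[(A.2)] $\cI_j\succeq cI$ for every $j$.

\item[(A.3)] $r_k(w)=r_k(w,\psi_k)$, where $\psi_k$ has fixed dimension. For $|\psi-\psi_k|\le c$, we have $r_k(w,\psi)\ge c$, and the first two derivatives in $\psi$ are bounded by $C$. Further,
\[
\hat\psi_k-\psi_k=n_k^{-1}\sum_i\iota_{ki}+o_p(n^{-1/2}J^{-1/4}).
\]
Here $\iota_{ki}$ is a stratum-specific function of the participant's data, is bounded by $C$, and has mean zero given the complete data.

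\item[(A.4)] There are nonrandom functions $0\le\rho^*_{kj}\le Cf_j$, random numbers $e_j\ge0$ and a nonrandom function class $\mathcal F$ such that
\[
P(\hat\rho_{kj}-\rho^*_{kj}\in f_je_j\mathcal F\text{ for all }k,j)\to1,\qquad \sum_jf_j^{1/2}e_j^2\gop0 .
\]
The class $\mathcal F$ is pointwise measurable, is bounded by one, and has uniform entropy integral at most $C$.
\end{itemize}

Logistic regression with bounded predictors, bounded coefficients and information bounded below satisfies (A.3) when it is correct and $\eps\to0$. Its $\iota_{ki}$ is the inverse information times the score, its remainder is $O_p(n^{-1})$, and its plug-in $\hat\iota_{ki}$ meets the requirement of Theorem \ref{variance}.

Theorem \ref{main} is proved as follows. We expand the estimator to second order and add a little Gaussian noise, at a level chosen separately for each strain. The noisy estimator is close to normal in total variation, and in that metric the quadratic term can be removed by a change of variables. The noise is then removed for convex sets.

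\subsection*{Four lemmas on normal approximation}

Symbols other than $m_j$, $f_j$ and $\eps$ are local to this subsection. We use the standard bounds
\begin{equation}\label{gauss}
\begin{split}
\dtv\{N(a,S),N(0,S)\}&\le|S^{-1/2}a|,\\
\dtv\{N(0,S'),N(0,S)\}&\le C\|S^{-1/2}S'S^{-1/2}-I\|,
\end{split}
\end{equation}
where $C$ is absolute (Devroye, Mehrabian and Reddad, 2018). The standard normal distribution function is $\Phi$.

The first lemma removes the noise. Its argument along lines is in the spirit of Ball (1993). Smoothing in a nonspherical metric is also used by Ling (2026), and Zhilova (2026b) removes Gaussian smoothing for ellipsoids.

\begin{lemma}\label{desmooth}
Let $F$ be a random vector and $G\sim N(0,\Gamma)$. Let $N\sim N(0,S)$ be independent of both, with $\Gamma$ and $S$ positive definite. Put $\eta=\|\Gamma^{-1/2}S\Gamma^{-1/2}\|$. Then, for an absolute constant $C$,
\[
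\dc(F,G)\le\dtv(F+N,G+N)+C\eta^{1/4}.
\]
\end{lemma}

\begin{proof}
We may assume that $\Gamma=I$ and $\eta\le1$. Write $\Delta=\dtv(F+N,G+N)$ and $a=\eta^{-1/12}$, so that $\Phi(-a/2)\le C\eta^{1/4}$. For a nonempty proper convex set $\mathcal C$, define
\[
u(x)=\max_{v^TSv=1}\Big\{v^Tx-\sup_{y\in\mathcal C}v^Ty\Big\}.
\]
This function is finite, convex and Lipschitz. It is nonpositive on $\mathcal C$ and nonnegative off $\mathcal C$. Every maximizing $v$ is a subgradient, so $\nabla u^TS\nabla u=1$ almost everywhere.

We first bound $P\{|u(G)|\le2a\}$. Since $s\mapsto u(G+sN)$ is convex,
\[
\int_0^{\eta^{-1/3}}|N^T\nabla u(G+sN)|\,I\{|u(G+sN)|\le2a\}\,ds\le8a .
\]
For $s$ in this range, the law of $N$ given $G+sN$ is normal with covariance $(S^{-1}+s^2I)^{-1}\succeq S/2$. The conditional mean of $|N^T\nabla u(G+sN)|$ is therefore at least $\pi^{-1/2}$. Also $\dtv(G+sN,G)\le Cs^2\eta\le C\eta^{1/3}$. Taking expectations gives
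\begin{equation}\label{shell}
P\{|u(G)|\le2a\}\le Ca\eta^{1/3}+C\eta^{1/3}\le C\eta^{1/4}.
\end{equation}

If $u(F)\ge0$, the subgradient inequality at $F$ gives $P\{u(F+N)<-a\mid F\}\le\Phi(-a)$. Hence
\begin{align*}
P(F\in\mathcal C)&\ge P\{u(F+N)<-a\}-\Phi(-a)\\
&\ge P\{u(G)<-a\}-\Delta-C\eta-\Phi(-a).
\end{align*}
With (\ref{shell}), this is the required lower bound.

For the upper bound, let $N'$ be an independent copy of $N$. Put
\[
Y_\pm=F+N\pm N',\qquad Y_0=(I+2S)^{-1}Y_+,\qquad v=\nabla u(Y_0),
\]
and consider the event
\[
\mathcal E=\{u(Y_0)\le2a\}\cup\{v^T(Y_0-Y_-)>a\}.
\]
If $F\in\mathcal C$ and $\mathcal E$ fails, then $v^T(Y_0-F)\ge u(Y_0)-u(F)>2a$, and so $v^T(Y_--F)>a$. The vector $Y_--F=N-N'$ is independent of $(F,Y_+)$, so $v^T(Y_--F)\sim N(0,2)$. Thus $P(F\in\mathcal C)\le P(\mathcal E)+\Phi(-a/2)$.

The event $\mathcal E$ depends only on $F+N$ and $N'$, so replacing $F$ by $G$ changes its probability by at most $\Delta$. After this replacement, $Y_0=E(G\mid Y_+)$ has law $N\{0,(I+2S)^{-1}\}$, and $Y_0-Y_-$ is a centered normal vector independent of $Y_0$ with covariance at most $4S$. Therefore
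\[
P(\mathcal E)\le\Delta+P\{u(G)\le2a\}+C\eta+\Phi(-a/2),
\]
and (\ref{shell}) completes the proof.
\end{proof}

The second lemma is a version of the score representation of Bonis (2020). The cancellation by symmetry is also used by Fang and Koike (2024).

\begin{lemma}\label{entropy}
Let $x_1,\ldots,x_n$ be independent and centered, with $x=\sum_ix_i$ and $\Xi=\Cov(x)$. Let $S$ be positive definite, with $x_i^TS^{-1}x_i\le C$ and $\Xi+S\succeq cI$. Put $S_t=S+tI$ and $d_i=x_i'-x_i$, where the $x_i'$ are independent copies. For an independent $N\sim N(0,S)$,
\begin{align*}
\dtv^2\{x+N,N(0,\Xi+S)\}\le C\int_0^\infty E\Big[&\Big\|\Big(\sum_ix_i^{\otimes2}-\Xi\Big)S_t^{-1/2}\Big\|^2+\sum_i|d_i|^2(d_i^TS_t^{-1}d_i)^2\\
&+\sum_{i\ne l}|d_i^Td_l|\,|d_i^TS_t^{-1}d_l|^3\Big]\frac{dt}{(1+t)^2}.
\end{align*}
\end{lemma}

\begin{proof}
Let $N_t\sim N(0,S_t)$ be independent of the other variables, and put $y=x+N_t$. Let $p_t$ and $\phi_t$ be the densities of $y$ and of $N(0,\Xi+S_t)$. By de Bruijn's identity, the relative entropy of $p_0$ with respect to $\phi_0$ equals $\frac12\int_0^\infty E|\nabla\log(p_t/\phi_t)(y)|^2dt$. Since $\nabla\log p_t(y)=-E(S_t^{-1}N_t\mid y)$,
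\begin{equation}\label{score}
(\Xi+S_t)\nabla\log(p_t/\phi_t)(y)=E(x-\Xi S_t^{-1}N_t\mid y).
\end{equation}

For bounded $g$, exchanging $x_i$ and $x_i'$ shows that $E\{x_ig(y)\}=\frac12E[d_i\{g(y+d_i)-g(y)\}]$. The shift by $d_i$ can be absorbed into $N_t$ by a likelihood ratio, which we write as
\[
\exp(d_i^TS_t^{-1}N_t-d_i^TS_t^{-1}d_i/2)=1+d_i^TS_t^{-1}N_t+h_i .
\]
Thus $E(x\mid y)=\frac12E\{\sum_id_i(d_i^TS_t^{-1}N_t+h_i)\mid y\}$. After integrating out $x_i'$ in the linear term, the right side of (\ref{score}) becomes
\[
\frac12E\Big\{\Big(\sum_ix_i^{\otimes2}-\Xi\Big)S_t^{-1}N_t+\sum_id_ih_i\ \Big|\ y\Big\}.
\]

Given all the $x_i$ and $x_i'$, the mean of $h_ih_l$ is $e^z-1-z$, where $z=d_i^TS_t^{-1}d_l$ is bounded. For $i=l$ this is at most $Cz^2$. For $i\ne l$, the vector $d_i$ is symmetric and independent of $d_l$. Only the odd part $\sinh z-z=O(|z|^3)$ therefore contributes to $E(d_i^Td_lh_ih_l)$. The result follows from Jensen's and Pinsker's inequalities and $\|(\Xi+S_t)^{-1}\|_\op\le C/(1+t)$.
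\end{proof}

For the next two lemmas let $\eps\to0$; we may then assume that all $m_j\ge1$. Consider centered vectors $\chi_i=(\chi_{i1},\ldots,\chi_{iJ})$, $i\le n$, whose blocks have fixed dimension. We call them a \emph{labelled array} if there are labels $V_i^*\in\{0,\ldots,J\}$ such that the pairs $(\chi_i,V_i^*)$ are independent and
\[
\sum_iP(V_i^*=j)\le m_j,\qquad |\chi_{ij}|\le Cm_j^{-1/2}a_{ij},\qquad a_{ij}=I(V_i^*=j)+f_j .
\]
The Cauchy--Schwarz inequality, direct summation and Rosenthal's inequality give, respectively,
\begin{equation}\label{array}
\Big\|\Cov\Big(\sum_i\chi_i\Big)\Big\|_\op\le C,\qquad \sum_iE|\chi_i|^4\le C\eps,\qquad E\Big|\sum_i\chi_{ij}\Big|^q\le C_q\quad(q\ge2).
\end{equation}

\begin{lemma}\label{tv}
Let $(\chi_i)$ be a labelled array whose sum has covariance $\Xi$. Let $S$ be diagonal with entries at least $m_j^{-1/2}$ in block $j$, and suppose that $\Xi+S\succeq cI$. For an independent $N\sim N(0,S)$,
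\[
\dtv\Big\{\sum_i\chi_i+N,\ N(0,\Xi+S)\Big\}\to0.
\]
\end{lemma}

\begin{proof}
Take independent copies $\chi_i'$, with their labels, and put $u_i=(\chi_i+\chi_i')/2$ and $v_i=(\chi_i-\chi_i')/2$. With independent random signs $\sigma_i$, the sum $\sum_i\chi_i$ has the law of $\sum_iu_i+\sum_i\sigma_iv_i$. Let $\hat\Xi=\sum_iv_i^{\otimes2}$. By (\ref{array}), $E\|\hat\Xi-\Xi/2\|^2\le C\eps$. In particular $\hat\Xi+S\succeq cI$ with probability tending to one.

On that event, apply Lemma \ref{entropy} to the $\sigma_iv_i$, conditionally on all the $\chi_i$, $\chi_i'$ and labels. The first term of the bound vanishes because $\sigma_i^2=1$. Let $\mu_{il}$ be the smallest $m_j$ among the nonzero labels shared by the $i$th and $l$th pairs, and let $\mu_{il}=n$ if there is none. Using the bounds on the blocks, $m_j\le n$ and $\sum_jf_j\le1$, we get
\[
|v_i^Tv_l|\le C/\mu_{il},\qquad |v_i^TS_t^{-1}v_l|\le C/(\mu_{il}^{1/2}+\mu_{il}t).
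\]
The integral of the other two terms is thus at most $C\sum_i\mu_{ii}^{-5/2}+C\sum_{i\ne l}\mu_{il}^{-3}$. Its expectation is at most
\[
C\Big\{\sum_j\big(m_jm_j^{-5/2}+m_j^2m_j^{-3}\big)+n^{-1}\Big\}\le C\eps .
\]
By this and (\ref{gauss}), $\sum_i\chi_i+N$ is within $o(1)$ in total variation of $\sum_iu_i+N'$, where $N'\sim N(0,\Xi/2+S)$ is independent.

Now apply Lemma \ref{entropy} to the $u_i$, with noise covariance $\Xi/2+S\succeq cI$. The three terms are at most $C\eps$, $C\eps$ and $C\eps^2$ by (\ref{array}). Since $\Cov(\sum_iu_i)=\Xi/2$, the result follows.
\end{proof}

\begin{lemma}\label{quadratic}
Let the sum of a labelled array have blocks $(L_j,B_j)$, with $L_j\in\mathbb R^p$ and $B_j\in\mathbb R^{p\times p}$. Suppose that $\Gamma=\Cov(L)\succeq cI$. Let $q_j:\mathbb R^p\to\mathbb R^p$ be nonrandom homogeneous quadratic maps with coefficients bounded by $C$, and let
\[
F_j=L_j+m_j^{-1/2}\{B_jL_j+q_j(L_j)\}+\varrho_j .
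\]
If there are nonrandom $\nu_j\ge m_j^{-1/2}$ with $\sum_j\nu_j^2\to0$ and $\sum_j|\varrho_j|^2/\nu_j\gop0$, then $\dc\{F,N(0,\Gamma)\}\to0$.
\end{lemma}

\begin{proof}
Write $F=\Theta(L,B)+\varrho$. Let $N_1$, $N_2$ and $N_3$ have independent centered normal entries, independent of everything else. The arrays $N_1$ and $N_3$ have the shape of $L$, with variances $m_j^{-1/2}$ and $\nu_j$ in block $j$. The array $N_2$ has the shape of $B$ and unit variances.

Let $G=(G_1,G_2)$ be centered normal with the covariance $\tilde\Gamma$ of $(L+N_1,B+N_2)$. Then $cI\preceq\tilde\Gamma\preceq CI$. Indeed, by (\ref{array}), the variance in a direction $(a,b)$ is at most $C(|a|^2+|b|^2)$ and at least $(c|a|-C|b|)_+^2+|b|^2$.

With $\approx$ meaning that the total variation distance tends to zero, we claim that
\begin{align*}
F+N_1+N_3&\approx\Theta(L+N_1,B)+N_3\approx\Theta(L+N_1,B+N_2)+N_3\\
&\approx\Theta(G)+N_3\approx G_1+N_3 .
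\end{align*}
In the first step, the two sides differ in block $j$ by $\varrho_j$ and by a term with second moment at most $Cm_j^{-3/2}$. Since $\sum_jm_j^{-3/2}/\nu_j\le\eps$, the first bound in (\ref{gauss}) applies conditionally on everything except $N_3$.

In the second step, given $L$, $B$ and $N_1$, the noise variance in block $j$ changes from $\nu_j$ to $\nu_j+m_j^{-1}|L_j+N_{1j}|^2$. The second bound in (\ref{gauss}) applies because
\[
\sum_j\frac{E|L_j+N_{1j}|^4}{m_j^2\nu_j^2}\le C\eps .
\]
The third step is Lemma \ref{tv}.

The fourth step is a Gaussian change of variables, as in Ramer (1974). For $x=(x_1,x_2)$, put $Q(x)=(\Theta(x)-x_1,0)$. The Jacobian $\nabla Q$ is block diagonal over strains. Let $\mathcal K$ be the convex set on which the $j$th block of $x$ has norm at most $cm_j^{1/2}$ for every $j$. For small $c$, we have $\|\nabla Q\|_\op\le1/2$ on $\mathcal K$, so $x\mapsto x+Q(x)$ is injective there. Also $P(G\notin\mathcal K)\le C\eps$. If $\phi$ is the density of $G$, changing variables on $\mathcal K$ gives
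\[
1-\dtv\{G+Q(G),G\}\ge E\Big[I(G\in\mathcal K)\min\Big\{1,\frac{\phi\{G+Q(G)\}\det\{I+\nabla Q(G)\}}{\phi(G)}\Big\}\Big].
\]
On $\mathcal K$, the logarithm of the ratio equals
\[
\tr\nabla Q-G^T\tilde\Gamma^{-1}Q+O(|Q|^2+\|\nabla Q\|^2).
\]
Gaussian integration by parts gives
\[
E(\tr\nabla Q-G^T\tilde\Gamma^{-1}Q)^2=E(Q^T\tilde\Gamma^{-1}Q)+E\tr\{(\nabla Q)^2\}.
\]
Since $E|Q|^2+E\|\nabla Q\|^2\le C\eps$, the ratio tends to one in probability. This proves the claim.

Finally, $G_1+N_3$ has the law of a $N(0,\Gamma)$ vector plus $N_1+N_3$. Lemma \ref{desmooth} applies with this noise, and $\eta^2\le C\sum_j\nu_j^2\to0$.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

We index participants by $i=1,\ldots,n$ and suppress the stratum when it is that of the participant. Let $V_i^*=\delta_iV_i$, and define $a_{ij}$ as above. By (A.1), $\int_0^\tau\lambda_{0kj}\le Cf_j$ and $P(V_i^*=j)\le Cf_j$. Hence $\|D_{kj}\|\le Cf_j$, and $w_{ij}$, its first two derivatives in $\psi$, and $\xi_{ij}$ are bounded by $Ca_{ij}$.

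The symbol $\kappa$ denotes an $O_p(1)$ variable that does not depend on $i$, $j$ or $b$. The symbol $\zeta_j\ge1$ denotes a variable with $E\zeta_j^q\le C_q$ for every $q$; it may be enlarged finitely many times. All bounds hold simultaneously in $j$ on an event whose probability tends to one. Because $\eps\to0$, Chebyshev's and Markov's inequalities let us assume that
\begin{equation}\label{good}
\sum_ia_{ij}\le3m_j,\qquad \zeta_j\le m_j^{1/4}\qquad\text{for all }j.
\end{equation}

In the bounds below we add to every $e_j$ the norms of the remainders in (A.3), multiplied by $n^{1/2}$. Since $\sum_jf_j^{1/2}\le J^{1/2}$, we still have $\sum_jf_j^{1/2}e_j^2\gop0$. Choose nonrandom $\eta_n\to0$ such that this sum is $o_p(\eta_n)$, and put
\[
\nu_j=m_j^{-1/2}+\eta_nf_j^{1/2}.
\]
Then $\sum_j\nu_j^2\le2\eps+2\eta_n^2\to0$.

Call $(\varrho_j)$ \emph{negligible} if $\sum_j|\varrho_j|^2/\nu_j\gop0$. A negligible array tends to zero uniformly in $j$. The arrays $f_j^{1/2}e_j$ and $\zeta_j^3/m_j$ are negligible. So is $n^{-1/2}$ times any array with bounded second moments, because $\sum_jm_j^{1/2}/n\le(J/n)^{1/2}\to0$.

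\medskip
\noindent\emph{Step 1: the working model for strain type.}
The empirical process of a uniformly bounded class with bounded uniform entropy integral has bounded expected supremum (van der Vaart and Wellner, 1996, Theorem 2.14.1). Each component of $Z$ is a difference of two bounded monotone processes, so this gives
\begin{equation}\label{riskset}
\sup_{t\le\tau,\ b\in\BB}\|S_k^{(a)}(t,b)-s_k^{(a)}(t,b)\|=O_p(n^{-1/2}),\qquad a=0,1,2.
\end{equation}
Also $s_k^{(0)}\ge c$ on this set.

Replacing $\hat\rho_{kj}$ by $\rho^*_{kj}$ changes each entry of $U_j(b)$ and $U_j'(b)$, in each stratum, by a term of the form
\[
f_je_j\sum_i\delta_i\{1-R_i/r(W_i,\hat\psi)\}\,g(W_i)\,\hat g_b(W_i).
\]
Here $g\in\mathcal F$, and $\hat g_b$ is an entry of $Z(T)-\bar Z(T,b)$ or of its derivative in $b$. Replacing $\hat\psi$ and the $S^{(a)}$ by $\psi$ and the $s^{(a)}$ changes the sum by $O_p(n^{1/2})$, uniformly in $g$ and $b$. The remaining sum is centered, by (\ref{mar}). It is indexed by the product of $\mathcal F$ and a class that is Lipschitz in $b$, so it too is uniformly $O_p(n^{1/2})$. The replacement of $\hat\rho$ thus costs at most $\kappa n^{1/2}f_je_j$.

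Let $H_j(b)=\sum_iw_{ij}I_k(X_i,b)$, where $k$ is the stratum of participant $i$. With (\ref{good}), (\ref{riskset}) and (A.3), we obtain
\begin{equation}\label{hessian}
\sup_{b\in\BB}m_j^{-1}\|U_j'(b)+H_j(b)\|\le\kappa n^{-1/2}(1+e_j).
\end{equation}
The right side tends to zero uniformly in $j$, since $n^{-1}\le f_j$.

\medskip
\noindent\emph{Step 2: the estimating function at $\ib_j$.}
Fix a stratum, evaluate all functions at $\ib_j$, and put
\[
h_{lj}(t)=Y_l(t)e^{\ib_j^TZ_l(t)}\{Z_l(t)-\bar z(t)\}/s^{(0)}(t).
\]
Then $\bar Z-\bar z=(s^{(0)}/S^{(0)})n_k^{-1}\sum_lh_{lj}$, which differs from $n_k^{-1}\sum_lh_{lj}$ by at most $\kappa/n$. Up to an error $\kappa(n^{1/2}f_je_j+f_j)$, the contribution of the stratum to $U_j(\ib_j)$ is therefore
\[
\sum_iw_{ij}(Z_i-\bar z)(X_i)+\sum_i(Z_i-\bar z)(X_i)\,\dot w_{ij}^T(\hat\psi-\psi)-n_k^{-1}\sum_{i,l}w_{ij}h_{lj}(X_i),
\]
where $\dot w_{ij}$ is the gradient in $\psi$.

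In the second term, the matrix multiplying $\hat\psi-\psi$ is $n_kD_{kj}+O(m_j^{1/2}\zeta_j)$. That term thus equals $D_{kj}\sum_i\iota_i$, up to an error $\kappa(n^{1/2}f_je_j+f_j^{1/2}\zeta_j)$.

For the third term, (\ref{mar}) gives $E(w_{ij}\mid\text{complete data})=I(V_i^*=j)$, and $Eh_{lj}(t)=0$. For $i\ne l$, the kernel
\[
w_{ij}h_{lj}(X_i)-\int_0^\tau h_{lj}(t)s^{(0)}(t)\lambda_{0kj}(t)\,dt
\]
therefore has mean zero given either participant. Its second moment is at most $Cf_j$. For $i=l$ it is bounded by $Ca_{ij}$. Its sum over all $i$ and $l$, divided by $n_k$, hence has second moment at most $Cf_j$. The integral in the kernel is the integral in $\xi_{lj}$.

Divide by $m_j^{1/2}$ and use $f_j/m_j=1/n$. We get
\begin{equation}\label{linear}
m_j^{-1/2}\cI_j^{-1}U_j(\ib_j)=L_j+\varrho_j',\qquad L_j=m_j^{-1/2}\cI_j^{-1}\sum_i\xi_{ij},
\end{equation}
with $(\varrho_j')$ negligible.

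\medskip
\noindent\emph{Step 3: the roots and their expansion.}
Let $\cI_j(b)=EH_j(b)/m_j$, so that $\cI_j(\ib_j)=\cI_j$. The matrices $I_k(t,b)$ and $I_k(t,\ib_j)$ are covariances of $Z(t)$ under two laws with bounded density ratio. Hence (A.2) gives $\cI_j(b)\succeq cI$ on $\BB$.

At a fixed $b$, the entries of $H_j(b)/m_j$ have variance at most $C/m_j$. By (\ref{good}) they are uniformly Lipschitz in $b$. A finite net and a union bound over $j$ give
\[
\max_j\sup_{b\in\BB}\|H_j(b)/m_j-\cI_j(b)\|\gop0.
\]
By (\ref{hessian}), $U_j/m_j$ is then the gradient of a function that is strongly concave on $\BB$, uniformly in $j$. Also $\max_j|U_j(\ib_j)|/m_j\gop0$, by (\ref{linear}), (\ref{good}) and $|L_j|\le\zeta_j$. So every $U_j$ has a unique root in $\BB$, and
\[
F_j=m_j^{1/2}(\hat\ib_j-\ib_j)\quad\text{satisfies}\quad|F_j|\le C\zeta_j .
\]
Uniform consistency follows from (\ref{good}).

Put $B_j=-m_j^{-1/2}\cI_j^{-1}\{H_j(\ib_j)-m_j\cI_j\}$. Let $\dot\cI_j[x]$ be the derivative of $\cI_j(b)$ at $\ib_j$ in the direction $x$. The centered derivative of $H_j$ at $\ib_j$ is $O(m_j^{1/2}\zeta_j)$, so Taylor's formula gives
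\[
m_j^{-1}H_j(\ib_j+x)=\cI_j-m_j^{-1/2}\cI_jB_j+\dot\cI_j[x]+O(m_j^{-1/2}\zeta_j|x|+|x|^2).
\]
Integrate $U_j'$ along the segment from $\ib_j$ to $\hat\ib_j$, and use (\ref{hessian}) and (\ref{linear}). With $q_j(x)=-\cI_j^{-1}\dot\cI_j[x]x/2$, this gives
\[
F_j=L_j+m_j^{-1/2}\{B_jF_j+q_j(F_j)\}+\varrho_j'+O\{\zeta_j^3/m_j+\kappa n^{-1/2}(1+e_j)\zeta_j\}.
\]
The last term is negligible, because $n^{-1/2}e_j\zeta_j\le f_j^{1/2}e_j$. It follows that $F_j-L_j$ is $O(m_j^{-1/2}\zeta_j^2)$ plus a negligible term. Replacing $F_j$ by $L_j$ inside the first braces costs $O(m_j^{-1/2}\zeta_j|F_j-L_j|)$, which is again negligible. Thus $F$ has the form required in Lemma \ref{quadratic}, and $(L,B)$ is the sum of a labelled array.

\medskip
\noindent\emph{Step 4: the covariance.}
Given the complete data, the mean of $\xi_{ij}$ is the integral of $Z_i-\bar z(\cdot,\ib_j)$ with respect to the counting process martingale of strain $j$. These martingales are orthogonal for different strains, and the sum of the integrals over $i$ has covariance $m_j\cI_j$. Conditioning reduces covariance, so
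\[
\Gamma=\Cov(L)\succeq\diag(\cI_1^{-1},\ldots,\cI_J^{-1})\succeq cI .
\]
Lemma \ref{quadratic} gives $\dc\{F,N(0,\Gamma)\}\to0$. The $(j,j')$ block of $\Gamma$ is $(m_jm_{j'})^{1/2}$ times that of $\Omega_n$, and $\dc$ is invariant under invertible linear maps. \qed

\subsection*{Proof of Proposition \ref{logit}}

Fix a stratum and write $x_i=x(W_i)$. The assumptions give $\sum_jf_j\ge c$. With probability tending to one, $\sum_i\delta_iR_ix_i^{\otimes2}\succeq cnI$. Let $\mathcal Q(h)$ be the log-likelihood at $\varphi^*+h$ minus $n|\sum_jf_jh_j|^2/2$. The likelihood is unchanged by adding a common vector to all the $h_j$, so a global maximizer of $\mathcal Q$ maximizes the likelihood.

On the set $\max_j|h_j|\le1$, the fitted probabilities lie between $cf_j$ and $Cf_j$. The negative Hessian of $\mathcal Q$ there, as a quadratic form in $u=(u_j)$, is at least
\[
c\sum_i\delta_iR_i\min_{a\in\mathbb R}\sum_jf_j(u_j^Tx_i-a)^2+n\Big|\sum_jf_ju_j\Big|^2\ge c\sum_jm_j|u_j|^2 .
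\]
Let $g_j$ be the gradient of $\mathcal Q$ in $h_j$ at zero. It has mean zero and $E|g_j|^2\le Cm_j$. The maximizer $\hat h$ over the set therefore satisfies
\[
\sum_jm_j|\hat h_j|^2\le C\sum_j|g_j|^2/m_j=O_p(J).
\]
Consequently $b=\sum_jf_j|\hat h_j|=O_p\{(J/n)^{1/2}\}$.

The fitted probabilities are $\rho^*_{kj}\exp\{\hat h_j^Tx-a(x)\}$, where $a(x)=\log\sum_l\rho^*_{kl}e^{\hat h_l^Tx}=O(b)$. Shrinking $\hat h_j$ toward zero cannot increase $\mathcal Q$, so
\[
0\le\hat h_j^T\nabla_j\mathcal Q(\hat h)\le|\hat h_j|(|g_j|+Cm_jb)-\sum_i\delta_iR_i\rho^*_{kj}(W_i)\,\hat h_j^Tx_i\,(e^{\hat h_j^Tx_i}-1).
\]
The last sum is at least $cm_j|\hat h_j|^2$. Hence $|\hat h_j|\le C(|g_j|/m_j+b)$. Since $\sum_j|g_j|^2/m_j^2=O_p(\eps)$, we have $\max_j|\hat h_j|\gop0$. With probability tending to one, $\hat h$ is thus interior, and by concavity it is a global maximizer.

Regard $(\hat\rho_{kj}-\rho^*_{kj})/f_j$ as a function of $x$ on a fixed cube containing the predictors, with the first component held at one. This function and its derivatives up to any fixed order are bounded by $e_j=C(|g_j|/m_j+b)$. We can take for $\mathcal F$ the functions of $x(w)$ whose derivatives up to order $\dim x$, including order zero, are bounded by one. This class has a finite uniform entropy integral (van der Vaart and Wellner, 1996, Theorem 2.7.1). Finally,
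\[
\sum_jf_j^{1/2}e_j^2=O_p(\eps+J^{3/2}/n)=o_p(1).
\]
Taking the maximum of $e_j$ over the strata gives (A.4). \qed

\subsection*{Proof of Theorem \ref{variance}}

We keep the conventions of the proof of Theorem \ref{main}. We have
\[
|\hat w_{ij}-w_{ij}|\le\kappa(n^{-1/2}a_{ij}+f_je_j),\qquad|\hat\ib_j-\ib_j|\le Cm_j^{-1/2}\zeta_j .
\]
In each stratum, symmetrization and L\'evy's inequality allow us to enlarge $\zeta_j$ so that
\[
\sup_t\Big|\sum_l\big[w_{lj}I(X_l\le t)-E\{w_{lj}I(X_l\le t)\}\big]\Big|\le m_j^{1/2}\zeta_j .
\]
The functions $h_{ij}$ are uniformly bounded and have uniformly bounded variation. Integration by parts then shows that $n_k^{-1}\sum_lw_{lj}h_{ij}(X_l)$ differs from the integral in $\xi_{ij}$ by at most $Cf_jm_j^{-1/2}\zeta_j$. The sample average of the expression defining $D_{kj}$ differs from $D_{kj}$ by the same order. Together with (\ref{riskset}) and the assumption on $\hat\iota$, these bounds give
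\[
|\hat\xi_{ij}-\xi_{ij}|\le\kappa(a_{ij}m_j^{-1/2}\zeta_j+f_je_j).
\]
By (\ref{hessian}) and Step 3, $\hat\cI_j=-U_j'(\hat\ib_j)/m_j$ satisfies $\|\hat\cI_j-\cI_j\|\le\kappa(m_j^{-1/2}\zeta_j+f_j^{1/2}e_j)$.

Let $\mathsf X$ be the $n\times pJ$ matrix whose $i$th row has blocks $m_j^{-1/2}(\cI_j^{-1}\xi_{ij})^T$. Let $\mathsf X+\mathsf E$ be its estimated version. By (\ref{good}), the $j$th block of columns of $\mathsf E$ satisfies
\begin{equation}\label{columns}
\|\mathsf E_j\|^2\le\kappa(\zeta_j^2/m_j+f_je_j^2)\le\kappa\nu_j .
\end{equation}
Summing the first inequality over $j$ gives $\|\mathsf E\|\gop0$. By (\ref{array}), $E\|\mathsf X^T\mathsf X-\Gamma\|^2\le C\eps$, so $\|\mathsf X\|_\op=O_p(1)$. The matrix $\hat\Gamma=(\mathsf X+\mathsf E)^T(\mathsf X+\mathsf E)$ is $\hat\Omega_n$ on the scale of $\Gamma$, and
\[
\|\hat\Gamma-\Gamma\|\le\|\mathsf X^T\mathsf X-\Gamma\|+2\|\mathsf X\|_\op\|\mathsf E\|+\|\mathsf E\|^2\gop0 .
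\]
Both assertions follow from $\Gamma\succeq cI$ and (\ref{gauss}). \qed

\subsection*{Proof of Theorem \ref{lower}}

The idea is to find a convex loss for which the normal approximation promises more than the posterior distribution allows. Notation is local to this proof.

Suppose that the supremum in the theorem tends to zero. Let $\pi_0=1/3$, $\pi_1=2/3$ and $\Lambda_z=\sum_j\lambda_{zj}$. No type is missing, so $\Omega_n$ is diagonal, with
\begin{equation}\label{explicit}
\Omega_{n,jj}^{-1}=n\int_0^1\Big\{\sum_{z=0}^1(\pi_z\lambda_{zj}e^{-\Lambda_zt})^{-1}\Big\}^{-1}dt .
\end{equation}
Arrange the $\mu_j$ in increasing order. Pass to a subsequence on which $\sum_j1/\mu_j\ge3b$ for a constant $b>0$, and on which $\mu_1$ either is bounded or tends to infinity.

Suppose first that $\mu_1\le C$. Let $P$ and $P'$ have $\lambda_{z1}=\mu_1/(2n)$ and $\lambda_{z1}=2\mu_1/n$, respectively, in both arms, and $\lambda_{zj}=\mu_j/n$ for $j>1$. Both have $\alpha_1=0$, and $\Omega_{n,11}(P)/\Omega_{n,11}(P')\to4$. The likelihood ratio of the sample under $P$ against $P'$ is at most $e^{2C}$. Apply this to the event $|\tilde\alpha_1|>x\,\Omega_{n,11}(P')^{1/2}$ and let $n\to\infty$. We obtain $\Phi(-x/2)\le e^{2C}\Phi(-x)$ for all $x>0$, which is false. From now on, $\mu_1\to\infty$.

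\medskip
\noindent\emph{Step 1: a prior.}
Let $M$ be the least integer with $\sum_{j\le M}1/\mu_j\ge b$. Then $M\le J/2$, so $\mu_j\le n/M$ for $j\le M$. Put $\omega_j=\mu_j^{-1/2}$. With sums over $j\le M$, here and below,
\[
\sum_j\omega_j^2\to b,\qquad M\to\infty,\qquad \sum_j\omega_j\le CM^{1/2},\qquad M^2\le Cn .
\]
Write $\lambda_{zj}=\theta_{zj}\mu_j/n$, with $\theta_{zj}=1$ for $j>M$. For $j\le M$, let the $\theta_{zj}$ be independent gamma variables with shape and rate $a_j=\mu_j^{1/3}$. Exponential tail bounds give $\max_{z,j}|\theta_{zj}-1|\gop0$. Thus the trial belongs to $\mathcal P_n$ with prior probability tending to one. Also $\Var(\Lambda_z)=o(1/M)$.

Let $\bar\Lambda=E\Lambda_z\le1$ and $u=\int_0^1e^{-\bar\Lambda t}dt$. Let $T_z$ be the total follow-up time in arm $z$. Since $n^{-1/2}\le C/M$,
\[
\Delta=\max_z|T_z/(n\pi_zu)-1|=o_p(M^{-1/2}).
\]
Put $\sigma_j^2=\sum_z(\mu_j\pi_zu\theta_{zj})^{-1}$. By (\ref{explicit}), $\Omega_{n,jj}/\sigma_j^2=1+o_p(M^{-1/2})$, uniformly in $j\le M$. By (\ref{gauss}), we may use the variances $\sigma_j^2$ in the normal approximation of the first $M$ coordinates.

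\medskip
\noindent\emph{Step 2: a convex set.}
Define
\[
\ell(x)=x^2-\sin x+e^{-1/2}x,\qquad \mathcal L(y)=\sum_j\omega_j\{\ell(y_j/\sigma_j)-1\}.
\]
Then $1\le\ell''\le3$. For a standard normal $g$, we have $E\ell(g)=1$ and $E\ell'(g)=0$. Given $\theta$, the set $\{\mathcal L\le0\}$ is convex. By Lyapunov's theorem, its probability under $N\{0,\diag(\sigma_j^2)\}$ tends to $1/2$. Our supposition therefore implies that, under the joint law of $\theta$ and the data,
\begin{equation}\label{half}
P\{\mathcal L(\tilde\iap-\iap)\le0\}\to1/2 .
\end{equation}

\medskip
\noindent\emph{Step 3: the posterior.}
Let $N_{zj}$ be the number of cases of strain $j$ in arm $z$. Given the data, the variables $\gamma_{zj}=(a_j+\mu_jT_z/n)\theta_{zj}$ are independent gamma variables with rate one and shapes $k_{zj}=a_j+N_{zj}$. By binomial tail bounds, $k_{zj}/(\mu_j\pi_zu)\to1$ uniformly, in probability. We restrict attention to a set of data, of probability tending to one, on which this convergence and $M^{1/2}\Delta\to0$ hold at nonrandom rates. Write $E^*$ for posterior expectation.

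Let $\alpha_j^\circ$ be the logarithm of the ratio of the posterior means of $\theta_{1j}$ and $\theta_{0j}$. Put $t_j=(\alpha_j^\circ-\alpha_j)/\sigma_j$ and $d_j=\Delta+a_j/\mu_j$. Note that $\sum_j\omega_jd_j\to0$. Omitting the index $j$ from $\gamma_{zj}$ and $k_{zj}$, we have
\[
t_j=\frac{\log(\gamma_0/k_0)-\log(\gamma_1/k_1)}{(1/\gamma_0+1/\gamma_1)^{1/2}}\{1+O(d_j)\}.
\]
Put $v_z=1/k_z$, $v=v_0+v_1$, $c_z=(-1)^z(v_z/v)^{1/2}$ and $x_z=(\gamma_z-k_z)/k_z^{1/2}$. For large $k_z$, each fixed moment of $x_z$ and of $k_z/\gamma_z$ is bounded. Taylor's formula gives, in every posterior $L^q$ norm,
\begin{gather*}
t_j=L+Q+O(\mu_j^{-1}+d_j),\\
L=\sum_zc_zx_z,\qquad Q=\frac12\sum_zv_z^{1/2}(c_z^2x_zL-c_zx_z^2).
\end{gather*}

The variable $L$ has mean zero, variance one and third cumulant
\[
\kappa_3=2(v_0^2-v_1^2)/v^{3/2}\ge c\,\omega_j,
\]
where the inequality holds because $v_0/v_1\to2$. The gamma characteristic function gives $E^*e^{\mathrm iL}=\exp\{-1/2-\mathrm i\kappa_3/6+O(\mu_j^{-1})\}$. Hence
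\begin{equation}\label{cf}
E^*\ell(L)=1+e^{-1/2}\kappa_3/6+O(\mu_j^{-1}),\qquad E^*\ell'(L)=O(\mu_j^{-1}).
\end{equation}

If $x_0$ and $x_1$ were standard normal, we would have $E(x_z\mid L)=c_zL$ and $E(x_z^2\mid L)=c_z^2L^2+1-c_z^2$. Then $E(Q\mid L)$ would be constant, and $E\{\ell'(L)Q\}$ would vanish. Convergence in distribution and bounded moments therefore give $E^*\{\ell'(L)Q\}=o(\omega_j)$, uniformly in $j$. Since $\ell''$ is bounded,
\[
E^*\ell(t_j)-1\ge c\,\omega_j-Cd_j .
\]

The posterior mean of $\mathcal L(\iap^\circ-\iap)$ is thus eventually at least a constant $2b_0>0$. Its summands are independent under the posterior, and its variance tends to $b\Var\ell(g)$. Lyapunov's theorem gives
\begin{equation}\label{less}
\limsup_nP\{\mathcal L(\iap^\circ-\iap)\le b_0\}<1/2 .
\end{equation}

\medskip
\noindent\emph{Step 4: no estimator does better.}
Let $s_j=\mu_j^{1/2}(\tilde\alpha_j-\alpha_j^\circ)$ and $D^2=\sum_j\omega_js_j^2$. These are fixed given the data and any randomization. Put $y_j=\ell'(t_j)/(\mu_j^{1/2}\sigma_j)$. Since $\ell''\ge1$,
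\[
\mathcal L(\tilde\iap-\iap)-\mathcal L(\iap^\circ-\iap)\ge\sum_j\omega_js_jy_j+\sum_j\frac{\omega_js_j^2}{2\mu_j\sigma_j^2}.
\]
The second sum is at least $cD^2$ with probability tending to one.

The $y_j$ are independent under the posterior and have bounded second moments. In posterior $L^2$, $y_j=(\mu_jv)^{-1/2}\ell'(L)+O(\omega_j+d_j)$, so (\ref{cf}) gives $|E^*y_j|\le C(\omega_j+d_j)$. By the Cauchy--Schwarz inequality,
\[
E^*\Big(\sum_j\omega_js_jy_j\Big)^2\le CD^2\Big\{\sum_j\omega_j(\omega_j+d_j)^2+\max_j\omega_j\Big\}=o(1)D^2 .
\]
The difference of the losses is therefore at least $cD^2-o_p(1)D\ge-o_p(1)$. With (\ref{less}), this contradicts (\ref{half}). \qed

\subsection*{Proof of Theorem \ref{tests}}

We return to the notation of the proofs of Theorems \ref{main} and \ref{variance}. Standardize the $l$th contrast of $\hat\iap-\iap$ by its standard deviation under $\Omega_n$, and write the result as $y_l=b_l^TF$. Then $b_l^T\Gamma b_l=1$ and $|b_l|\le C$. Each $b_l$ involves at most two strains, and each strain occurs in at most two of the $b_l$. The normal counterpart $G$ of $y$ therefore has a correlation matrix $\mathsf R$ with $\|\mathsf R\|_\op\le C$.

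Define $\epsilon_l$ by $1+\epsilon_l=(b_l^T\hat\Gamma b_l)^{-1/2}$. Then
\[
\hat t_l=(1+\epsilon_l)y_l,\qquad t_l^*=(1+\epsilon_l)y_l^*,
\]
where $\dc(y,G)\to0$, and the conditional law of $y^*$ is within $o_p(1)$ of that of $G$ in total variation. Since $\|\hat\Gamma-\Gamma\|\gop0$, we have $\sum_l\epsilon_l^2\gop0$.

We also need a nonrandom envelope for the $\epsilon_l$. Let $m$ be the smallest count among the strains in $b_l$. The variable $b_l^T\mathsf X^T\mathsf Xb_l$ has mean one and is a sum of independent terms in $[0,C/m]$. Its fourth central moment is at most $C/m^2$, so it differs from one by more than $m^{-1/4}$ with probability at most $C/m$. By a union bound and (\ref{columns}), $|\epsilon_l|$ is at most $\kappa$ times the sum of $\nu_j^{1/2}$ over the strains in $b_l$. As $\sum_j\nu_j^2\to0$, there are nonrandom $u_l$ with
\[
\sum_lu_l^4\to0,\qquad P(|\epsilon_l|\le u_l\text{ for all }l)\to1 .
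\]

Let $x$ be the $\gamma$-quantile of $\Psi(G)$. It suffices to show, for every $\gamma$, that $P\{\Psi(\hat t)\le x\}\to\gamma$ and $P\{\Psi(t^*)\le x\mid\text{data}\}\gop\gamma$. The latter places $\hat q_\gamma$ between the quantiles of $\Psi(G)$ of orders slightly below and above $\gamma$, and the former then gives the theorem. The two limits have the same proof, so we treat $\hat t$. Along subsequences with $M$ constant, compactness and Slutsky's lemma suffice. Assume that $M\to\infty$.

For the sum of squares, $\sum_ly_l^4=O_p(M)$, because the sublevel sets of this function are convex. The Cauchy--Schwarz inequality gives $\sum_l(\hat t_l^2-y_l^2)=o_p(M^{1/2})$. Moreover, $(\sum_lG_l^2-M)/(2\tr\mathsf R^2)^{1/2}$ is asymptotically standard normal, since $\|\mathsf R\|_\op\le C$ and $\tr\mathsf R^2\ge M$. As balls are convex, the limit follows.

For the maximum and the maximum modulus, fix $a\in(0,1)$. Each row of $\mathsf R$ has at most $C/a^2$ entries exceeding $a$. We can thus select at least $ca^2M$ coordinates whose pairwise correlations are at most $a$. Since $a$ is arbitrary, Slepian's inequality gives $x\ge\{1-o(1)\}(2\log M)^{1/2}$. With probability tending to one, the event $\{\Psi(\hat t)\le x\}$ lies between the two rectangular events for $y$ with thresholds $x/(1+u_l)$ and $x/(1-u_l)$. Their probabilities under the law of $G$ bracket $\gamma$ and differ by at most
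\[
C\Big(\sum_lu_l\Big)\,x\exp\Big\{-\frac{x^2}{2(1+\max_lu_l)^2}\Big\}\le M^{3/4}M^{-1+o(1)}\to0 .
\]
Rectangles are convex, so the limit follows. The minimum is handled by changing signs. \qed

\end{document}
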